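# Controlling the False Discovery Rate of the PC Skeleton without the Harmonic Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The PC$_{\rm fdr}$-skeleton algorithm of Li and Wang (2009) learns the skeleton of a Bayesian network while targeting a false discovery rate (FDR) $q$. Its asymptotic guarantee requires a fixed number $N$ of vertices. Unless an unverified positive-dependence condition holds, it also requires dividing every threshold by a harmonic sum of about $2\log N$. We prove that this correction is unnecessary. With the standard tests for Gaussian or discrete data, the uncorrected algorithm has limiting FDR at most $q$ for every graph when $q\le 1/4$, and for every $q$ when the graph is connected. The bound is attained. For Gaussian models we also give finite-sample bounds, which yield asymptotic control at every level when $N$ grows with the sample size. In contrast, the heuristic modification proposed with the algorithm can have limiting FDR arbitrarily close to one.

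**Keywords:** Bayesian networks, false discovery rate, PC algorithm, Benjamini–Hochberg procedure, skeleton

## 1. Introduction

When a graphical model is fitted to gene expression or brain imaging data, its edges are often reported as findings. One then wants the expected fraction of false edges, the false discovery rate (FDR), to stay below a chosen level $q$, without using stricter thresholds than necessary.

Li and Wang (2009) addressed this problem by running a step-up procedure inside the PC algorithm (Spirtes et al., 2001). Each of the $H=N(N-1)/2$ vertex pairs carries the largest $p$-value computed for it, and the $i$th smallest of these is compared with $iq/H^*$. Their main theorem bounds the limiting FDR by $q$ for fixed $N$. Its proof needs the step-up procedure to be valid for dependent $p$-values, which is guaranteed for the choice $H^*=H\sum_{i\le H}1/i$ of Benjamini and Yekutieli (2001). Li and Wang point this out, but their experiments use the choice $H^*=H$ of Benjamini and Hochberg (1995). The thresholds differ by a factor above six already for 30 vertices. They also leave open the case of growing $N$ and the validity of a heuristic modification.

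Related work on graphs has not justified the choice $H^*=H$. Tsamardinos and Brown (2008) use maximal $p$-values in local learning. Strobl et al. (2019) extend them to orientations and apply the Benjamini–Yekutieli procedure. Jahn et al. (2026) obtain finite-sample guarantees under much weaker faithfulness assumptions for a different algorithm, again with a procedure of Benjamini–Yekutieli type. Bortolato and Roma (2026) list the dependence of the edge $p$-values as an open issue and avoid it by using e-values.

General multiple-testing theory does not settle the question either. The Benjamini–Hochberg procedure can exceed its level for correlated two-sided Gaussian tests (Dobriban, 2026), by an unbounded factor as $q\to0$ (Lei, 2026). For arbitrarily correlated Gaussian or chi-square null statistics, Wei (2026) proves a bound of order $q\log(1/q)$, and the bound $\mathrm{e}q$ when all hypotheses are null. In the latter case, Zhang (2026) obtains the bound $q$ for Gaussian tests at levels below a threshold depending on the number of tests.

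In this paper we prove that the unmodified algorithm with $H^*=H$ has limiting FDR at most $q$, with no extra factor, for every graph and every $q\le1/4$. We then remove the restriction to fixed $N$ for Gaussian models and show that the heuristic modification fails.

The proof does not use positive dependence. If two false edges at a vertex both survive, the PC search has tested each of them conditionally on the far endpoint of the other. Such nested tests are independent, however strongly the original two tests are correlated. The independence of nested tests is classical (Hogg, 1961), and independence among tests implied by a graph underlies the goodness-of-fit test of Shipley (2000). We also borrow the leave-one-out and reverse-martingale analyses of the step-up procedure (Ferreira and Zwinderman, 2006; Storey et al., 2004). Product bounds like those in our finite-sample proof appear in Chi et al. (2022). Our contribution is to find this structure in the PC search and to derive the exact level from it.

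Section 2 describes the algorithm and states the results, and Section 3 discusses their limits. Appendix A contains the proofs. Appendix B verifies our assumption on the tests.

## 2. Controlling FDR without the Harmonic Correction

We first fix notation and recall the algorithm. We then treat fixed and growing networks, and finally ask whether the thresholds can be relaxed further.

### 2.1 Notations and Preliminaries

| Symbol | Meaning |
|---|---|
| $G$ | the true directed acyclic graph (DAG), on $N\ge2$ vertices |
| $\mathrm{pa}(b)$ | the parents of $b$ in $G$ |
| $X^{(1)},\dots,X^{(m)}$ | independent copies of $X=(X_1,\dots,X_N)$ |
| $a\sim b$ | an unordered pair of vertices |
| $H$, $s$, $n=H-s$ | the numbers of pairs, of true edges, and of non-adjacent (*null*) pairs |
| $p_{a\perp b\mid C}$ | the $p$-value for $X_a\perp X_b\mid X_C$ |
| $q\in(0,1)$ | the target level |
| $\tau=q/H$, $\theta=n\tau$ | the smallest threshold, and $q$ times the fraction of null pairs |

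The false discovery proportion (FDP) of a reported skeleton is the fraction of its edges that are null pairs, with $0/0=0$. The FDR is the expected FDP.

### 2.2 PC Algorithm with FDR

The step-up procedure finds the largest $i\ge0$ such that at least $i$ of its input $p$-values are at most $iq/H^*$, and rejects the corresponding hypotheses. **Unless stated otherwise, $H^*=H$.**

**Algorithm 1** (PC$_{\rm fdr}$-skeleton; Li and Wang, 2009)

1. Start from the complete graph, with depth $d=0$ and $p^{\max}_{a\sim b}=-1$ for all pairs.
2. Visit the ordered pairs $(b,a)$ in an order fixed in advance. While $a\sim b$ is present, go through the sets $C$ of $d$ current neighbours of $b$ other than $a$:
   - Compute $p_{a\perp b\mid C}$, and store it in $p^{\max}_{a\sim b}$ if it is larger.
   - After each such update, provided every pair has been tested, apply the step-up procedure to all $H$ stored values. Delete every edge whose hypothesis is not rejected.
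3. Increase $d$ by one. Return to step 2 if some vertex has more than $d$ neighbours, and otherwise output the graph.

### 2.3 Asymptotic Performance

We make the following assumptions.

**(A1)** The law of $X$ is Markov with respect to $G$, and adjacent variables are dependent given every set of other variables.

**(A2)** The graph and the law of $X$ are fixed as $m\to\infty$.

**(A3)** If $X_a\not\perp X_b\mid X_C$, then $p_{a\perp b\mid C}\to0$ in probability.

**(A4)** If $X_a\perp X_b\mid X_C$, then $p_{a\perp b\mid C}$ is asymptotically uniform on $[0,1]$, and
$$p_{a\perp b\mid C}=\Gamma\Big(m^{-1/2}\sum_{i=1}^m\psi(X^{(i)})\Big)+o_P(1).$$
Here $\Gamma$ is continuous, and $\psi$ is a square-integrable vector function of $(X_a,X_b,X_C)$ with
$$\mathbb E[\psi\mid X_a,X_C]=\mathbb E[\psi\mid X_b,X_C]=0.$$
Both $\Gamma$ and $\psi$ may depend on $(a,b,C)$ and on the law of $X$.

Assumptions (A1)–(A3) are those of Li and Wang, with faithfulness weakened to adjacency faithfulness (Ramsey et al., 2006). Assumption (A4) concerns one test at a time. It holds for partial-correlation tests in Gaussian models, and for the Pearson, likelihood-ratio and Cochran–Mantel–Haenszel tests in strictly positive discrete models (Appendix B).

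**Theorem 1.** *Assume (A1)–(A4). Algorithm 1 with $H^*=H$ keeps all true edges with probability tending to one, and*
$$\limsup_{m\to\infty}\mathrm{FDR}\le q$$
*in each of the following cases:*

*(i) $q\le1/4$, and $G$ is any DAG;*

*(ii) $q\in(0,1)$, and $s(s+1)\ge H$, which holds for every connected $G$.*

*Moreover, $\limsup_m\mathrm{FDR}\le\theta(1+1/s)$ for all $q$ and all $s\ge1$.*

### 2.4 Performance on Large Networks

The next theorem drops (A2). The algorithm is not told the maximum degree, and its depth is not capped.

**Theorem 2.** *Let $X$ be nondegenerate Gaussian and Markov with respect to a DAG with degrees at most $D$. Run Algorithm 1 with $H^*=H$ and two-sided $t$-tests of partial correlation. Put*
$$r=\left\lceil\frac{15(D+2+\log N)}{1-\sqrt q}\right\rceil,\qquad \ell=D+r-1.$$
*Suppose that, for some $\kappa\in(0,1]$, adjacent variables have absolute partial correlation at least $\kappa$ given any set of at most $\ell$ others, and that*
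$$m\kappa^2\ge1024\log(4N^{\ell+3}/q).\tag{1}$$
*Then there is an event $\mathcal G$ of probability at least $1-3/N$ on which the algorithm keeps all true edges and does not go beyond depth $\ell$. Furthermore:*

*(a) $P\big(\mathcal G,\ \mathrm{FDP}\ge q/(1-\varepsilon)^2\big)\le2\varepsilon^{-2}\exp(-\varepsilon^2qs)$ for every $\varepsilon\in(0,1)$;*

*(b) $P(\mathcal G,\ \mathrm{FDP}>0)\le2\mathrm{e}q(s+1)$;*

*(c) for every fixed $q\in(0,1)$, $\limsup\mathrm{FDR}\le q$ along every sequence of such problems with $N\to\infty$.*

Kalisch and Bühlmann (2007) study the regime in which $N$ is polynomial in $m$, $D=O(m^{1-b})$ and $1/\kappa=O(m^{d})$, with $2d<b\le1$. There (1) holds for large $m$, both for fixed $q$ and for $q=N^{-3}$. As $N\to\infty$, the first choice controls the FDR by (c). The second recovers the skeleton with probability tending to one by (b), which answers a question in Section 4 of Li and Wang (2009).

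### 2.5 Miscellaneous Discussions

*The bound is attained.* For independent Gaussian variables, all tests of a given pair agree up to $o_P(1)$, and the $H$ limiting $p$-values are independent uniforms. The FDR then tends to $q$, so no constant $H^*<H$ is valid.

*An assumption such as (A4) is needed.* There are uniform variables $U_{a\sim b}$ for which the step-up procedure makes a rejection with probability $\min\{1,q\sum_{i\le H}1/i\}$ (Hommel, 1983). Draw them independently of Gaussian data, and replace each $t$-test $p$-value $\tilde p$ for the pair $a\sim b$ by $\min\{1,U_{a\sim b}/(1-1/m),m\tilde p\}$. These tests are valid and satisfy (A3). On the empty graph their FDR tends to $\min\{1,q\sum_{i\le H}1/i\}$.

*Deleted pairs must still be counted.* The heuristic PC$_{\rm fdr*}$-skeleton algorithm of Li and Wang applies the step-up procedure only to the edges still present, with $H^*$ equal to their number. It performed well in their simulations, but it is not valid in general. Bortolato and Roma (2026) observe a related failure numerically for an e-value rule.

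**Proposition 1.** *For all $q,\varepsilon\in(0,1)$ there is a faithful Gaussian model in which the PC$_{\rm fdr*}$-skeleton algorithm with $t$-tests has $\liminf_m\mathrm{FDR}\ge1-\varepsilon$.*

## 3. Conclusions and Discussions

The PC search tests surviving false edges against one another, and this supplies enough independence to dispense with the harmonic correction. The version of the algorithm used in Li and Wang's experiments is therefore asymptotically valid at all customary levels. In Gaussian models it remains valid when the network grows.

Three limits remain. For fixed graphs with $s(s+1)<H$ and levels above $1/4$, we have not proved the bound $q$ in general. Like the original theorem, our results need enough power to keep the true edges, so they do not cover the weak-faithfulness setting of Jahn et al. (2026). Finally, they concern adjacencies and not orientations.

## Appendix A. Proof of Theorems

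Number the vertices in a topological order in which the parentless vertices come first. We use the following notation.

- For a null pair $e=a\sim b$ with $a<b$, we call $a$ its *tail* and $b$ its *head*.
- The pair is *free* if $a$ has no neighbour in $G$ among the vertices before $b$, and *tied* otherwise.
- There are $n_1$ free pairs and $n_2$ tied pairs. We put $\theta_1=n_1\tau$ and $\eta=n_2\tau$.
- Let $T$ be a set of null pairs and $e\notin T$ a null pair with head $b$. If $e$ is free, $C(e,T)=\mathrm{pa}(b)$. If $e$ is tied, $C(e,T)$ consists of $\mathrm{pa}(b)$ and the tails of the tied pairs in $T$ with head $b$.
- $T+e$ stands for $T\cup\{e\}$.

**Lemma 1.** *Let $\hat E$ be the edge set after depth $d$ is completed. It contains every pair whose computed $p$-values are all at most $\tau$. If $a\sim b\in\hat E$, and $C$ consists of at most $d$ neighbours of $b$ in $\hat E$ other than $a$, then $p_{a\perp b\mid C}\le\tau|\hat E|$. For the output, this holds with no restriction on $|C|$.*

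**Proof.** The stored values only increase, so successive rejection sets only shrink. Hence, as Li and Wang observed, $\hat E$ is the rejection set of the latest call. It therefore contains all pairs with stored value at most $\tau$, and its members have stored values at most $\tau|\hat E|$. Neighbourhoods also only shrink, so the test given $C$ was performed at depth $|C|$. At termination no larger sets $C$ exist. ■

**Lemma 2.** $n_2\le s(s-1)$.

**Proof.** Let $s_b$ count the true edges among the vertices before $b$. At most $2s_b$ tied pairs have head $b$. If $b$ is parentless, then $s_b=0$. Over the remaining vertices, the numbers $s_b$ are distinct elements of $\{0,\dots,s-1\}$, because $s_{b+1}=s_b+|\mathrm{pa}(b)|$. Summing gives the claim. ■

**Lemma 3.** *Under (A1), (A2) and (A4), the array of $p$-values of the null pairs $e$ given $C(e,T)$ converges in law to an array $U=(U_{e\mid T})$ of uniform variables with the following properties.*

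*(a) For free $e$, the entry $U_e=U_{e\mid T}$ does not depend on $T$. These variables are independent of each other and of the family of all entries of tied pairs.*

*(b) Each $U_{e\mid T}$ is independent of the family $\{U_{f\mid T'}:T'\supseteq T+e,\ f\notin T'\}$.*

**Proof.** By the Markov property, $X_b$ is independent of its predecessors given its parents. So every hypothesis in the array is true. By (A4) and the central limit theorem, the limiting entries are functions of jointly Gaussian vectors whose covariances are those of the functions $\psi$.

Let $\psi$ and $\psi'$ belong to two tests $(a,b,C)$ and $(a',b',C')$ in the array. It suffices to show that they are uncorrelated in three cases.

1. *$b<b'$.* Then $\psi$ is a function of $X_1,\dots,X_{b'-1}$. Since $\mathrm{pa}(b')\subseteq C'$, the mean of $\psi'$ given these variables is $\mathbb E[\psi'\mid X_{a'},X_{C'}]=0$.
2. *$b=b'$ and $C\cup\{a\}\subseteq C'$.* Then $\psi$ is a function of $(X_b,X_{C'})$, and $\mathbb E[\psi'\mid X_b,X_{C'}]=0$.
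3. *$b=b'$, $a\ne a'$, and $a\sim b$ is free.* Then $a$ is isolated in the subgraph on $\{1,\dots,b\}$, so $X_a$ is independent of $W=(X_c:c\le b,\ c\ne a)$. Now $\psi'$ is a function of $W$, and $\mathbb E[\psi\mid W]=\mathbb E[\psi\mid X_b,X_C]=0$.

Cases 1 and 3 give (a). The three cases together give (b). ■

Given an array $u$, call a set $F\supseteq T$ of null pairs *$T$-feasible* if
$$u_{e\mid T'}\le\tau(s+|F|)\quad\text{whenever } T\subseteq T'\subseteq F \text{ and } e\in F\setminus T'.$$
The set $T$ itself is $T$-feasible. Define
$$R_T(u)=s+\max\{|F|:F\text{ is $T$-feasible}\},\qquad \varphi(u)=\frac{R_\emptyset(u)-s}{\max\{R_\emptyset(u),1\}}.$$
We write $R_T=R_T(U)$ and $R=R_\emptyset$.

We will use the following elementary fact, obtained by repeated substitution. Suppose $x_T\le c(|T|)+\sum_{e\notin T}w_ex_{T+e}$ for $T$ and all its supersets, where $c\ge0$, $w_e\ge0$ and $\sum_e w_e\le\alpha<1$. Then
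$$x_T\le\sum_{k\ge0}\alpha^kc(|T|+k).\tag{2}$$

**Lemma 4.** *For every $T$,*
$$R_T\le s+|T|+\sum_{e\notin T}\mathbf 1\{U_{e\mid T}\le\tau R_{T+e}\}.\tag{3}$$
*If $s\ge1$, then $\mathbb E\varphi(U)\le\theta(1+1/s)$.*

**Proof.** Let $F$ be a largest $T$-feasible set and let $e\in F\setminus T$. Then $F$ is also $(T+e)$-feasible, so $U_{e\mid T}\le\tau(s+|F|)\le\tau R_{T+e}$. This proves (3).

By Lemma 3(b), $U_{e\mid T}$ is independent of $R_{T+e}$. Hence $\mathbb ER_T\le s+|T|+\tau\sum_{e\notin T}\mathbb ER_{T+e}$, and (2) gives
$$\mathbb ER\le \frac{s}{1-\theta}+\frac{\theta}{(1-\theta)^2}.$$
By Jensen's inequality,
$$\mathbb E\varphi(U)\le1-\frac{s}{\mathbb ER}\le\theta+\frac{\theta(1-\theta)}{s(1-\theta)+\theta}\le\theta+\frac\theta s.\qquad■$$

For very sparse graphs the loss $\theta/s$ is too large. The next three lemmas show that only the tied pairs incur a loss.

We compare $U$ with the array $U^\circ_{e\mid T}=U^\circ_e$, where $U^\circ_e=U_e$ for free pairs and the tied pairs receive new independent uniforms. Write $R^\circ_T=R_T(U^\circ)$ and $R^\circ=R_\emptyset^\circ$. Then $R_T^\circ$ is the number of step-up rejections when the true edges and the pairs in $T$ have $p$-value zero and every other pair $e$ has $p$-value $U_e^\circ$. Let $Y^\circ$ be the number of tied pairs rejected when $T=\emptyset$.

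**Lemma 5.** *Equality holds in (3) for every array whose entries do not depend on $T$. Also $\mathbb E\varphi(U^\circ)=\theta$. If $s\ge1$ and $n\ge2$, then*
$$\mathbb E\big[(Y^\circ-\eta R^\circ)^2/R^\circ\big]\le\eta.$$

**Proof.** Setting to zero some $p$-values that are at most $\tau i$ changes no count at thresholds $\tau i$ and above. Hence a set $S$ disjoint from $T$ is entirely rejected exactly when $u_e\le\tau R_{T\cup S}(u)$ for all $e\in S$, and in that case $R_T(u)=R_{T\cup S}(u)$. Taking $|S|=1$ gives equality in (3). It also shows that each null pair contributes $\tau$ to $\mathbb E\varphi(U^\circ)$.

Let $\rho_k=\mathbb ER_T^\circ$ for $|T|=k$. Taking $|S|=1$ and $|S|=2$ gives
$$\mathbb E\frac{Y^\circ}{R^\circ}=\eta,\qquad \mathbb EY^\circ=\eta\rho_1,\qquad \mathbb E\frac{Y^\circ(Y^\circ-1)}{R^\circ}=\tau^2n_2(n_2-1)\rho_2\le\eta^2\rho_2.$$
So the expectation in the lemma is at most $\eta+\eta^2\gamma_0$, where $\gamma_k=\rho_{k+2}-2\rho_{k+1}+\rho_k$.

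Equality in (3) gives $\rho_k=s+k+(n-k)\tau\rho_{k+1}$. Therefore
$$\gamma_k=(n-k-2)\tau\gamma_{k+1}-2\tau(\rho_{k+2}-\rho_{k+1}),\qquad 0\le k\le n-2,$$
where the first term is absent for $k=n-2$. Since $\rho_k$ is nondecreasing, downward induction gives $\gamma_0\le0$. ■

**Lemma 6.** *Let $s\ge2$, $n\ge2$ and $q\le1/4$. Put $\sigma=s+1$, let $T_0$ be the set of free pairs with $U_e\le\tau\sigma$, and let $Z=|T_0|$. Then*
$$0\le\mathbb E[R^\circ-R\mid T_0]\le\frac{4\eta}3\Big(\sigma+\frac43Z+\frac89\Big).$$

**Proof.** Let $R_T^-$ be computed from the array that keeps the free entries and sets all tied entries to one. Then $R_\emptyset^-\le R$.

In each of the three arrays, the value at $\emptyset$ equals the value at $T_0$. Indeed, adding $T_0$ to an $\emptyset$-feasible set gives a $T_0$-feasible set. Conversely, a $T_0$-feasible set is $\emptyset$-feasible, because every nonempty set has threshold at least $\tau\sigma$ and free pairs enter no conditioning set.

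Condition on $T_0$. The other free entries are then independent and uniform on $(\tau\sigma,1]$. The tied entries keep their law and remain independent of the free ones. Put $\tau'=\tau/(1-\tau\sigma)$. Since $q\sigma\le s$,
$$\tau'n_1+\eta\le\frac{q-\tau s}{1-\tau\sigma}\le q\le\frac14.$$
For $T\supseteq T_0$ let $x_T=\mathbb E[R_T\mid T_0]-\sigma$, and define $x_T^\circ$ and $x_T^-$ likewise. As $R_{T+e}\ge\sigma$, inequality (3) and Lemma 3 give
$$x_T\le|T|-1+\tau'\sum_{e\notin T,\ \rm free}x_{T+e}+\tau\sum_{e\notin T,\ \rm tied}(\sigma+x_{T+e}).\tag{4}$$
By Lemma 5, $x^\circ$ satisfies (4) with equality, and so does $x^-$ when the last sum is omitted. Downward induction gives $x_T\le x_T^\circ$, which is the lower bound of the lemma.

Applying (2) to (4) with $\alpha=1/4$ gives $x^\circ_{T+e}\le\frac43(|T|+\eta\sigma)+\frac49$. So for sets $T\supseteq T_0$ of free pairs, the difference $\Delta_T=x_T^\circ-x_T^-$ satisfies
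$$\Delta_T\le\eta\Big[\sigma\big(1+\tfrac43\eta\big)+\tfrac43|T|+\tfrac49\Big]+\tau'\sum_{e\notin T,\ \rm free}\Delta_{T+e}.$$
Apply (2) with $\alpha=\frac14-\eta$. For this $\alpha$ we have $\sum_k\alpha^k=\frac43(1+\frac43\eta)^{-1}$ and $\sum_kk\alpha^k\le\frac49$. We obtain
$$\mathbb E[R^\circ-R\mid T_0]\le\Delta_{T_0}\le\eta\Big(\frac43\sigma+\frac{16}9Z+\frac{32}{27}\Big).\qquad■$$

**Lemma 7.** *If $s\ge2$, $n\ge2$ and $q\le1/4$, then $\mathbb E\varphi(U)\le\theta+\eta/(s-1)$.*

**Proof.** *Step 1: an identity.* Let $L(i)$ count the free pairs with $U_e\le\tau i$. Let $Y(i)$ be the largest size of a set $F$ of tied pairs such that $U_{e\mid T}\le\tau i$ for all $e\in F$ and $T\subseteq F\setminus\{e\}$. This property passes to subsets of $F$, so
$$R=\max\{i\in\{s,\dots,H\}:s+L(i)+Y(i)\ge i\}.$$
By maximality, $R=s+L(R)+Y(R)$.

The event $\{R=i\}$ is determined by the tied entries and by $(L(j))_{j\ge i}$. Given these, the $L(i)$ free entries below $\tau i$ are independent and uniform on $[0,\tau i]$. Hence, given $(R,L(R))$ with $R\ge\sigma$, the variable $Z=L(\sigma)$ is binomial with parameters $L(R)$ and $\sigma/R$. If $R=s$, then $Z=L(R)=0$. In both cases, with $M=L(R)/R$,
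$$\mathbb E\Big[\frac Z\sigma\,\Big|\,R,M\Big]=M,\qquad\mathbb E\Big[\frac{Z(Z-1)}{\sigma^2}\,\Big|\,R,M\Big]=M^2-\frac MR.$$
In particular, $\mathbb EM=\theta_1$. Put
$$\beta=1-\eta,\qquad w=\beta-M,\qquad g(z)=\frac{(\beta\sigma-z)^2-z}{\sigma^2}.$$
Then $\mathbb E[g(Z)\mid R,M]=w^2-M/R$, so $\mathbb E[Rw^2]=\mathbb E[Rg(Z)]+\theta_1$. Also $Rw-s=Y(R)-\eta R$. Taking expectations in
$$\frac sR=2w-\frac{Rw^2}s+\frac{(Rw-s)^2}{sR}$$
gives
$$\mathbb E\frac sR=2(\beta-\theta_1)-\frac{\mathbb E[Rg(Z)]+\theta_1}s+\frac1s\,\mathbb E\frac{(Y(R)-\eta R)^2}R.\tag{5}$$

The same identity holds for $U^\circ$, with the same $Z$. Subtract (5) from it, discard the nonnegative last term of (5), and use Lemma 5:
$$\mathbb E\varphi(U)-\theta\le\frac{\eta+J}s,\qquad\text{where } J=-\mathbb E[(R^\circ-R)g(Z)].\tag{6}$$

*Step 2: bounding $J$.* For $z\ge1$ and real $y$ we have $(y-z)^2/z\ge0.6(y-z)-0.09z$. Using $1-x\le\exp(-x)$ and $0.69<\log2$, we get
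$$-\sigma^2g(z)\le z\,2^z\exp(-0.6\beta\sigma),$$
which also holds at $z=0$. Both bounds of Lemma 6 now give
$$J\le\frac{4\eta}{3\sigma^2}\exp(-0.6\beta\sigma)\;\mathbb E\Big[Z2^Z\Big(\sigma+\frac{20}9+\frac43(Z-1)\Big)\Big].$$
The variable $Z$ is binomial with mean $\mu=\theta_1\sigma\le(\frac14-\eta)\sigma$. Therefore
$$\mathbb E[Z2^Z]\le2\mu \exp(\mu),\qquad \mathbb E[Z(Z-1)2^Z]\le4\mu^2\exp(\mu),\qquad \mu-0.6\beta\sigma\le-0.35\sigma.$$
It follows that $J\le\frac{10}9\eta\,(1+\frac4{3\sigma})\exp(-0.35\sigma)$. Since $s-1=\sigma-2$,
$$(s-1)J\le\frac{10}9\,\eta\Big(\sigma-\frac23\Big)\exp(-0.35\sigma)\le\frac{10}9\cdot\frac{\exp(-37/30)}{0.35}\,\eta\le0.93\,\eta.$$
Substituting $J\le\eta/(s-1)$ into (6) proves the lemma. ■

**Proof of Theorem 1.** By (A1)–(A3), with probability tending to one, all of the finitely many tests of true edges have $p$-values at most $\tau$. By Lemma 1, the output then consists of the true edges and a set $F$ of null pairs.

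For $e\in F$ and $T\subseteq F\setminus\{e\}$, the set $C(e,T)$ consists of output neighbours of the head of $e$, other than its tail. By Lemma 1 again, $F$ is $\emptyset$-feasible for the array of sample $p$-values. So $\mathrm{FDP}=|F|/(s+|F|)$ is at most the value of $\varphi$ at that array.

The function $\varphi$ is bounded, and it is continuous wherever no entry is a multiple of $\tau$. Lemma 3 therefore gives
$$\limsup_m\mathrm{FDR}\le\mathbb E\varphi(U).$$

Lemma 4 now gives the bound $\theta(1+1/s)$. This is at most $q$ exactly when $(H-s)(s+1)\le Hs$, that is, when $H\le s(s+1)$. A connected graph has $s\ge N-1$ and satisfies this. This proves (ii).

For (i) we may assume $H>s(s+1)$. If $s\le1$, there are no tied pairs by Lemma 2, and $\mathbb E\varphi(U)=\theta\le q$ by Lemma 5. Otherwise $n>s^2\ge4$, and Lemmas 7 and 2 give
$$\mathbb E\varphi(U)\le\tau n+\frac{\tau n_2}{s-1}\le\tau(n+s)=q.\qquad■$$

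We turn to finite samples. Let $S$ be a set of null pairs. Its *chain $p$-values* are obtained by testing each pair $a\sim b\in S$, with $a<b$, given
$$\mathrm{pa}(b)\cup\{a'<a:a'\sim b\in S\}.$$

**Lemma 8.** *In the setting of Theorem 2, suppose no vertex is the head of more than $r$ pairs of $S$. Then the chain $p$-values of $S$ are independent and uniform.*

**Proof.** Fix a head $b$ and condition on the data columns of all earlier vertices. Column $b$ is an affine function of its parent columns plus independent Gaussian noise. Project onto the orthogonal complement of the constant vector and the parent columns. This space has dimension $\nu=m-1-|\mathrm{pa}(b)|$, and $\nu>r$ by (1).

Apply Gram–Schmidt to the projected tail columns in increasing order, and complete the result to an orthonormal basis. The standardized noise has independent standard normal coordinates $\xi_1,\dots,\xi_\nu$ in this basis. The $i$th statistic is
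$$t_i=\frac{\sqrt{\nu-i}\;\xi_i}{\|(\xi_{i+1},\dots,\xi_\nu)\|}.$$
The later statistics depend only on the direction of $(\xi_{i+1},\dots,\xi_\nu)$, which is independent of its norm and of $\xi_i$. So the $p$-values with head $b$ are conditionally independent uniforms. Those with earlier heads are functions of the columns on which we conditioned, and induction on $b$ finishes the proof. ■

**Proof of Theorem 2.** *Step 1: true edges.* Let $\mathcal A$ be the event that $p_{a\perp b\mid C}\le\tau$ for all true edges and all $|C|\le\ell$. Fix one such test, with partial correlation $\rho$, and put $\nu=m-|C|-2$. By (1), $\nu\ge m/2$. The statistic has the law of
$$\sqrt\nu\,(\lambda\chi_{\nu+1}+\xi)/\chi_\nu,\qquad\lambda=\rho/\sqrt{1-\rho^2},$$
where $\xi$ is standard normal and the three variables are independent.

Put $u=\exp(-m\kappa^2/1024)$. By Chernoff's bounds, outside an event of probability $4u$ we have $\chi_{\nu+1}\ge\sqrt\nu/2$, $\chi_\nu\le2\sqrt\nu$ and $|\xi|\le\kappa\sqrt\nu/4$. The statistic is then at least $\kappa\sqrt\nu/8$ in absolute value, so its $p$-value is at most
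$$P(|\xi|\ge\kappa\sqrt\nu/16)+P(\chi_\nu\le\sqrt\nu/2)\le3u\le\tau.$$
There are at most $N^{\ell+2}$ such tests, so $P(\mathcal A^c)\le1/N$ by (1).

*Step 2: depth.* Let $F$ be the set of false edges after depth $\ell$, or at termination if that comes first. For $S$ as in Lemma 8, the chain conditioning sets have size at most $\ell$. Lemmas 1 and 8 give, for every $k\ge0$,
$$P(\mathcal A,\ S\subseteq F,\ |F|\le k)\le\big(\tau(s+k)\big)^{|S|}.\tag{7}$$
Put $k_0=(s+r)/(1-\sqrt q)$. For an integer $k\ge k_0$, sum (7) over the sets $S$ of size $r$ and divide by $\binom kr$:
$$P(\mathcal A,\ |F|=k)\le\Big(\frac{q(s+k)}{k-r+1}\Big)^r\le q^{r/2}\le N^{-15}.$$
Hence $P(\mathcal A,\ |F|\ge k_0)\le1/N$.

A vertex can meet $r$ false edges only if $r<N$. In that case put $t=\tau(s+k_0)\le2\tau k_0$. Since $s\le ND/2$,
$$(N-1)t\le\frac{4k_0}{N}\le\frac{2D+4}{1-\sqrt q}\le\frac r{\mathrm e^2}.$$
By (7), the probability that $\mathcal A$ holds, $|F|<k_0$, and some vertex meets $r$ false edges is at most
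$$N\binom{N-1}rt^r\le N\mathrm e^{-r}\le1/N.$$

Let $\mathcal G$ be the event that $\mathcal A$ holds and every vertex meets fewer than $r$ edges of $F$. We have shown that $P(\mathcal G)\ge1-3/N$. On $\mathcal G$ all degrees are at most $\ell$, so the algorithm stops and $F$ is its final set of false edges.

*Step 3: parts (a) and (b).* On $\mathcal G$, every subset of $F$ satisfies the hypothesis of Lemma 8. Summing (7) over the sets of size $j$ that satisfy it gives
$$P(\mathcal G,\ |F|=k)\le\frac{(q(s+k))^j}{k(k-1)\cdots(k-j+1)},\qquad1\le j\le k.\tag{8}$$
If $k/(s+k)\ge q/(1-\varepsilon)^2$, take $j=\lceil\varepsilon k\rceil$. Then
$$P(\mathcal G,\ |F|=k)\le(1-\varepsilon)^{\varepsilon k}\le\exp(-\varepsilon^2k).\tag{9}$$
Every such $k$ is at least $qs$, and summing proves (a).

With $j=k$, the right side of (8) is at most $(\mathrm eq(s+1))^k$. Summing proves (b) when $\mathrm eq(s+1)\le1/2$, and (b) is trivial otherwise.

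*Step 4: part (c).* Passing to subsequences, we may assume that $s\to\infty$ or that $s$ is constant. The first case follows from (a).

Let $s$ be constant, and fix $\varepsilon$ with $(1-\varepsilon)^2>q$. By (9), $P(\mathcal G,\ |F|>k_1)$ tends to zero as $k_1\to\infty$, uniformly in $N$. Fix $k_1$ and work on $\mathcal G\cap\{|F|\le k_1\}$.

At most $2sN$ null pairs have an endpoint that is not isolated in $G$. By (7), the probability that $F$ contains one of them is $O(1/N)$. Otherwise, by Lemma 1, $|F|\le K$, where $K$ is the largest $k\le k_1$ such that at least $k$ marginal $p$-values between isolated vertices are at most $\tau(s+k)$.

We use Theorem 2 of Arratia et al. (1989) in the following form. Suppose each indicator $I_i$ is independent of the family outside a neighbourhood $B_i\ni i$. Then the total variation distance between $(I_i)$ and independent Poisson variables with the same means is at most a constant times
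$$\sum_i\sum_{j\in B_i}\mathbb EI_i\,\mathbb EI_j+\sum_i\sum_{j\in B_i\setminus\{i\}}\mathbb E[I_iI_j].$$

Apply it to the indicators that a marginal $p$-value between isolated vertices lies in $(\tau(j-1),\tau j]$, for $j\le s+k_1$. Two indicators are neighbours when their pairs share a vertex. The $p$-values of two distinct pairs sharing a vertex are independent uniforms, as one sees by conditioning on the shared column. Both sums are therefore $O(N^3\tau^2)=O(1/N)$.

The same approximation holds for independent uniform $p$-values. For those, $\mathbb E[K/(s+K)]\le q$ by Lemma 5, since $K$ is at most the number of false step-up rejections. Letting $N\to\infty$ and then $k_1\to\infty$ proves (c). ■

**Proof of Proposition 1.** Take $h$ hubs forming a complete DAG, and $v$ mutually non-adjacent leaves, each a child of every hub. Choose a faithful Gaussian law, as generic coefficients provide (Spirtes et al., 2001). Then $s\ge hv$ and $n=\binom v2$.

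Two leaves are independent given $C$ exactly when $C$ contains all hubs, and their population residuals are then their noise terms. By Appendix B.1, all such tests of a null pair $e$ equal $U_e+o_P(1)$, where $U_e$ now denotes the $p$-value given the hubs alone. The $U_e$ converge jointly to independent uniforms. Hence, with probability tending to one:

- every test of a false hypothesis has $p$-value at most $q/2$;
- every other test of a pair $e$ falls on the same side of $q/2$, and of $q$, as $U_e$.

Order the null pairs by first appearance in the fixed visiting order. Among the first $k$, let $x_k$ count those with $U_e\le q/2$, and $y_k$ those with $U_e\le q$. In the limit, $2x_k-y_k$ is a centred random walk with step variance $q$. By Kolmogorov's inequality, the event
$$s+2x_k-y_k\ge1\quad\text{for all }k\le n\tag{10}$$
has limiting probability at least $1-qn/s^2\ge1-h^{-2}$.

On these events, no call of the step-up procedure deletes a pair with stored value at most $q/2$. We show this by induction over the calls. As long as the claim holds, the null pairs are tested given the hubs at depth $h$, in the stated order. Consider a call made when $k$ of them have been so tested.

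There are $A=s+n-k+x_k$ pairs with stored value at most $q/2$, and all are present. A pair whose value exceeds $q$ is deleted by the call following its update. So the number of pairs present satisfies
$$H^*\le s+n-k+y_k+1\le2A,$$
by (10). Thus $Aq/H^*\ge q/2$, and all $A$ pairs are kept.

Consequently $\mathrm{FDP}\ge x_n/(s+x_n)$. In the limit $x_n$ is binomial with parameters $\binom v2$ and $q/2$, whereas $s=O(v)$ for fixed $h$. Choosing first $h$ and then $v$ large proves the claim. ■

## Appendix B. Statistical Tests Satisfying Assumption (A4)

The asymptotic uniformity of the following $p$-values is classical (Anderson, 1984; Agresti, 2002). We verify the representation under $X_a\perp X_b\mid X_C$.

### B.1 Partial-correlation Tests for Gaussian Models

Let $X$ be nondegenerate Gaussian, and let $Y_a$ and $Y_b$ be the standardized population residuals of $X_a$ and $X_b$ given $X_C$. Then $Y_a$, $Y_b$ and $X_C$ are independent, so $\psi=Y_aY_b$ has both required conditional means equal to zero. Estimating the regressions changes the sum of residual products by $O_P(1)$. Hence the sample partial correlation satisfies
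$$\sqrt m\,\hat\rho=m^{-1/2}\sum_i\psi(X^{(i)})+o_P(1).$$
The $t$-test and Fisher's $z$-test thus satisfy (A4) with $\Gamma(x)=2\Phi(-|x|)$, where $\Phi$ is the standard normal distribution function. Both also satisfy (A3).

### B.2 Contingency-table Tests for Discrete Models

Let $X$ have a strictly positive distribution on a finite product set, and put
$$\psi_{xyc}=\mathbf 1\{X_C=c\}\big(\mathbf 1\{X_a=x\}-P(x\mid c)\big)\big(\mathbf 1\{X_b=y\}-P(y\mid c)\big).$$
Conditional independence gives both centring conditions. If stratum $c$ has $m_c$ observations, the observed minus the fitted count in cell $(x,y,c)$ is
$$\sum_i\psi_{xyc}(X^{(i)})-m_c\big(\hat P(x\mid c)-P(x\mid c)\big)\big(\hat P(y\mid c)-P(y\mid c)\big),$$
and the second term is $O_P(1)$.

The Pearson and Cochran–Mantel–Haenszel statistics are quadratic forms in these differences divided by $\sqrt m$, with matrices that converge in probability. The likelihood-ratio statistic differs from Pearson's by $o_P(1)$. All three tests therefore satisfy (A4).

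The Pearson and likelihood-ratio tests also satisfy (A3). The Cochran–Mantel–Haenszel test does so when the associations do not cancel across strata.
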